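# Support Recovery and Deterministic Signs in Bounded Orthonormal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with an $s$-sparse expansion in an orthonormal system of $N$ functions bounded by $K$ is sampled at independent points drawn from the orthogonalization measure. Its support and signs are fixed. We determine how many samples guarantee the least squares dual certificate, the condition that governs whether the Lasso returns the correct signed support. For large $s$ and $N\ge 2s$, the worst case over all systems has order
$$K^2s\ln N+K^2s^{5/4}+K\sqrt{K^2-1}\,s^{3/2}.$$
For random signs, and for the Fourier system, this number is known to be linear in $s$ up to logarithms. The exponent $5/4$ occurs for explicit Hadamard matrices. For every $K>1$ there are systems in which no signal-independent choice of sampling points and weights lowers the exponent $3/2$. For real systems and Gaussian noise, the upper bound yields recovery of the signed support when the nonzero coefficients exceed a constant times $\sqrt{\ln(N)/m}$ noise standard deviations, where $m$ is the number of samples.

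**Keywords.** compressive sensing, bounded orthonormal systems, Lasso, support recovery, dual certificate, irrepresentable condition, Hadamard matrices.

**AMS classification.** 15B34, 15B52, 60B20, 62J07, 94A12, 94A20.

## 1 Introduction

A guiding expectation in compressive sensing is that structured random measurements work as well as Gaussian ones, up to logarithmic factors. Rauhut's lecture notes [15] develop a general setting in which to test it: random sampling of functions that are sparse in a bounded orthonormal system. For exact recovery and for error bounds in the Euclidean norm, boundedness and orthonormality do suffice. We show that the expectation fails, by a power of the sparsity, when $\ell_1$-regularization is asked to find the support. We also determine the exact size of the failure.

The question arises from the proof of nonuniform recovery in [15]. That proof verifies an explicit dual certificate, obtained by least squares, and it needs the signs of the signal to be random. For the Fourier system the same certificate works with arbitrary fixed signs and $O(s\ln N)$ samples [5, 14]. The discussion after Theorem 4.3 of [15] points out that those arguments depend on the algebra of the exponentials, and it leaves general systems open.

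Candès and Plan [3] settled the question of exact recovery. They used the golfing scheme of Gross [13], which replaces the least squares certificate by a different one. For support recovery no such replacement is possible: apart from a boundary case, the least squares certificate is necessary and sufficient for the Lasso to return the correct signs at small noise [11, 19, 21]. In statistics it is called the irrepresentable condition. For Gaussian matrices it holds with about $2s\ln(N-s)$ rows [19]. For general bounded orthonormal systems with fixed signs, the estimates we are aware of require at least of order $s^2$ samples.

The answer lies strictly between these two rates. For each fixed $K>1$ the worst-case order is $s^{3/2}+s\ln N$. For $K=1$, which covers Hadamard matrices and maximally incoherent pairs of bases, it is $s^{5/4}+s\ln N$. Thus the success of the certificate for the Fourier system is not explained by incoherence.

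The cause is a bias. Regress one function of the system on $s$ others. The population coefficients vanish, but for fixed $K$ the empirical coefficients can have a systematic component of Euclidean length $s/m$. Random signs do not see this component, whereas suitable fixed signs magnify it by $\sqrt s$. For unimodular functions the first-order bias cancels, and a term of length $(s/m)^2$ can survive. The main work is to show that nothing else contributes, with a deviation bound strong enough to give the optimal dependence on $N$.

Sections 2 and 3 contain the definitions and results. Section 4 collects probabilistic tools, and Section 5 proves an expansion of the least squares solution. Sections 6 and 7 establish the upper and lower bounds.

## 2 Support Recovery via $\ell_1$-minimization

### 2.1 Preliminaries and Notation

We write $[N]=\{1,\dots,N\}$. The operator norm of a matrix on $\ell_2$ is $\|\cdot\|$, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. The columns of $A\in\mathbb C^{m\times N}$ are $a_\ell$, and $A_S$ consists of those indexed by $S$. For injective $A_S$ we put $A_S^\dagger=(A_S^*A_S)^{-1}A_S^*$. The restriction of a vector $x$ to $S$ is $x^S$. The letters $C,c$ denote positive universal constants whose values may change.

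For a power of two $n$, let $F_n$ be the Sylvester–Hadamard matrix, a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. If $n$ is a power of four, let $\beta\in\{\pm1\}^n$ be the corresponding Kronecker power of $(1,1,1,-1)^T$. Checking the case $n=4$ shows that
$$F_n\beta=\sqrt n\,\beta. \tag{2.1}$$

### 2.2 The Least Squares Certificate

Let $x\ne0$ have support $S$ and sign vector $\sigma=\operatorname{sgn}(x^S)$. If $A_S$ is injective, define
$$\eta_\ell=\sigma^*A_S^\dagger a_\ell\quad(\ell\notin S),\qquad \Delta(A,x)=\max_{\ell\notin S}|\eta_\ell|. \tag{2.2}$$
Otherwise put $\Delta(A,x)=\infty$. This quantity depends on $x$ only through $S$ and $\sigma$. The condition $\Delta(A,x)<1$ is that of Fuchs [11] and Tropp [16]; see [15, Corollary 2.9].

For real data $y=Ax+\mathbf e$ and $\lambda>0$, the Lasso is
$$\min_{z\in\mathbb R^N}\ \frac1{2m}\|Az-y\|_2^2+\lambda\|z\|_1. \tag{2.3}$$
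We say that it *identifies* $x$ if its minimizer is unique and has sign vector $\operatorname{sgn}(x)$. The next lemma is standard [11, 19, 21].

**Lemma 2.1.** *Let $A,x,\mathbf e$ be real.*

*(a) Suppose that $A_S$ is injective. Let $P$ be the orthogonal projection onto its range and $G=A_S^*A_S/m$. Define a vector $z$ supported on $S$ and numbers $\omega_\ell$ by*
$$z^S=x^S+A_S^\dagger\mathbf e-\lambda G^{-1}\sigma,\qquad \omega_\ell=\eta_\ell+\frac{a_\ell^*(\mathrm{Id}-P)\mathbf e}{\lambda m}\quad(\ell\notin S).$$
*If $\operatorname{sgn}(z)=\operatorname{sgn}(x)$ and all $|\omega_\ell|<1$, then $z$ is the unique minimizer of (2.3).*

*(b) Suppose that $\Delta(A,x)>1$. If $\mathbf e=0$, no $\lambda>0$ identifies $x$. If $\mathbf e$ has a symmetric distribution, the same conclusion holds with probability at least $1/2$.*

*Proof.* A vector $z$ minimizes (2.3) exactly when $(\lambda m)^{-1}A^*(y-Az)$ is a subgradient of $\|\cdot\|_1$ at $z$. Suppose that $A_S$ is injective and $\operatorname{sgn}(z)=\operatorname{sgn}(x)$. The conditions on $S$ are then equivalent to the stated formula for $z^S$, and the remaining conditions read $|\omega_\ell|\le1$. All minimizers have the same image under $A$. Strict inequalities therefore force every minimizer to vanish off $S$, which proves (a).

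If $|\eta_\ell|>1$ and $\eta_\ell\,a_\ell^*(\mathrm{Id}-P)\mathbf e\ge0$, then $|\omega_\ell|>1$ for every $\lambda$. This proves (b) for injective $A_S$. Otherwise, near a minimizer with support $S$, the objective is affine along $\ker A_S$. It is then constant along this kernel, so the minimizer is not unique. □

## 3 Random Sampling in Bounded Orthonormal Systems

Let $\psi_1,\dots,\psi_N$ be orthonormal with respect to a probability measure $\nu$, and assume $\|\psi_j\|_\infty\le K$ for all $j$. Necessarily $K\ge1$. The sampling matrix has entries
$$A_{i,j}=\psi_j(t_i),\qquad i\in[m],\ j\in[N]. \tag{3.1}$$
Except in Theorem 3.4, the points $t_i$ are independent with distribution $\nu$. Put
$$M(s,N,K)=K^2s\ln N+K^2s^{5/4}+K\sqrt{K^2-1}\,s^{3/2}.$$

### 3.1 Recovery with Deterministic Signs

**Theorem 3.1.** *Let $x\in\mathbb C^N\setminus\{0\}$ be a fixed $s$-sparse vector, let $0<\varepsilon<1/2$, and assume*
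$$m\ge C\,M(s,N/\varepsilon,K). \tag{3.2}$$

*(a) With probability at least $1-\varepsilon$, we have $\Delta(A,x)\le1/2$.*

*(b) Let the system and $x$ be real, and let $\mathbf e\sim\mathcal N(0,\tau^2\mathrm{Id})$ be independent of $A$. Suppose that $\lambda>0$ satisfies*
$$\lambda\ge6\tau\sqrt{\frac{\ln(4N/\varepsilon)}m},\qquad \min_{j\in S}|x_j|>4\lambda.$$
*With probability at least $1-\varepsilon$, the Lasso identifies $x$ and its minimizer obeys $\|z-x\|_\infty\le4\lambda$.*

The proof is given in Section 6. For comparison, the coherence estimates of [15, Section 7] give part (a) when $m\ge CK^2s^2\ln(N/\varepsilon)$. With random signs, a number of samples linear in $s$ up to logarithms suffices [4, 15]. Model selection with random supports and signs is treated in [2].

### 3.2 Lower Bounds

The dependence of (3.2) on $s$, $N$ and $K$ is optimal.

**Theorem 3.2.** *There is a universal $s_0$ with the following property. For all $s\ge s_0$, $N\ge2s$ and $K\ge1$, there exist a real orthonormal system of $N$ functions bounded by $K$, a real $s$-sparse vector $x$, and an integer $m\ge c\,M(s,N,K)$ such that*
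$$\mathbb P\big(\Delta(A,x)\ge2\big)\ge3/4.$$

Let $m_*(s,N,K)$ be the least integer such that $\mathbb P(\Delta(A,x)<1)\ge1/2$ for all $m\ge m_*$, all orthonormal systems of $N$ functions bounded by $K$, and all nonzero $s$-sparse $x$. In the range of Theorem 3.2, the two theorems give
$$c\,M(s,N,K)\le m_*(s,N,K)\le C\,M(s,N,K).$$

Both new exponents occur within familiar classes of matrices, and over a whole range of sample sizes.

**Theorem 3.3.** *Let $s\ge s_0$.*

*(a) If $s$ is a power of four and $N\ge4s$ is a power of two, there are an explicit real $N\times N$ Hadamard matrix and a real $s$-sparse $x$ with the following property. If $A$ consists of $m$ independent uniformly chosen rows and $Cs\ln^2s\le m\le cs^{5/4}$, then $\Delta(A,x)\ge2$ with probability at least $1-1/s$.*

*(b) For $N>s$ there is a real orthonormal system bounded by $\sqrt{3/2}$ whose sampling matrix has centered, isotropic, subgaussian rows with a universal subgaussian constant. For a suitable real $s$-sparse $x$ and all $Cs\ln^2s\le m\le cs^{3/2}$, it satisfies $\Delta(A,x)\ge2$ with probability at least $1-1/s$.*

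Part (b) shows that the rate in Wainwright's Gaussian theorem [19] does not extend to general isotropic subgaussian rows.

In these examples, equality-constrained $\ell_1$-minimization still recovers $x$ from $O(s\ln N)$ exact samples with high probability [3]. By Lemma 2.1(b), however, no positive $\lambda$ identifies $x$ once $\Delta(A,x)\ge2$. This is so even without noise, and however large the nonzero coefficients are. The lower bounds concern the Lasso solution itself and do not exclude postprocessing it.

### 3.3 Other Sampling Designs

Changing the sampling measure and rescaling the rows repairs other defects of orthonormal systems, as for the Legendre polynomials in [15, Section 4.1]. No procedure of this kind removes the exponent $3/2$ in general. By a *design* we mean any choice of points $t_i$ and weights $w_i>0$. Its matrix has entries $\sqrt{w_i}\,\psi_j(t_i)$.

**Theorem 3.4.** *Let $K>1$ and $\gamma=\min\{K^2-1,1/2\}$. Let $s$ be a power of four, sufficiently large in terms of $K$. There are a real orthonormal system of $N=s^2(s+1)$ functions bounded by $K$ and a family of $s^2$ real $s$-sparse vectors with the following property. For every design with $m\le\gamma s^{3/2}/5$ points, at least nine tenths of these vectors satisfy $\Delta(A,x)\ge2$.*

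By averaging, every random design of this size that is chosen without knowledge of the signal fails on some fixed signal with probability at least $9/10$. Its points may be arbitrarily dependent. Theorems 3.2–3.4 are proved in Section 7.

## 4 Tools from Probability Theory

### 4.1 Sample Covariance Matrices

Let $X\in\mathbb C^s$ satisfy $\mathbb EXX^*=\mathrm{Id}$ and $\|X\|_2^2\le\kappa$, so that $\kappa\ge s$. For independent copies $X_i$, put
$$W_i=X_iX_i^*-\mathrm{Id},\qquad H=\frac1m\sum_{i=1}^mW_i,\qquad H_1=H-\frac1mX_1X_1^*,\qquad q=\frac\kappa m. \tag{4.1}$$
Since $\|W_i\|\le\kappa$ and $\|\mathbb EW_i^2\|\le\kappa$, the matrix Bernstein inequality [17] gives
$$\mathbb P(\|H\|\ge u)\le2s\exp\Big(-\frac{u^2}{2q+2qu/3}\Big),\qquad u>0. \tag{4.2}$$

**Lemma 4.1.** *Let $D\ge\max\{1,\ln(2s)\}$ and $qD\le1$.*

*(a) The $L^D$-norms of $\|H\|$ and $\|H_1\|$ are at most $C_1\sqrt{qD}$. This remains true if $X_1$ is replaced by a fixed vector of squared norm at most $\kappa$.*

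*(b) For each unit vector $w$, we have $(\mathbb E\|H_1w\|_2^4)^{1/4}\le3\sqrt q$.*

*Proof.* Integrating (4.2) proves the first bound for $H$. The other assertions of (a) follow because $\|H-H_1\|\le q$ and $H_1$ does not involve $X_1$.

The vectors $W_iw$ are independent and centered, with $\|W_iw\|_2\le\kappa$ and $\mathbb E\|W_iw\|_2^2\le\kappa$. Expanding the fourth power gives
$$\mathbb E\|Hw\|_2^4\le m^{-4}(m\kappa^3+3m^2\kappa^2)\le4q^2.$$
Together with $\|H-H_1\|\le q$, this proves (b). □

### 4.2 Moments of Functions of Independent Variables

We use the moment form of the Efron–Stein inequality due to Boucheron, Bousquet, Lugosi and Massart [1, Theorem 2]. The version below follows by treating real and imaginary parts separately and applying Jensen's inequality.

**Theorem 4.2.** *Let $Z$ be a bounded complex-valued function of independent variables $\xi_1,\dots,\xi_m$. Let $(\xi_i')$ be an independent copy of this sequence, and obtain $Z^{(i)}$ by replacing $\xi_i$ with $\xi_i'$. For $p\ge2$,*
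$$\|Z-\mathbb EZ\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_{i=1}^m|Z-Z^{(i)}|^2\Big)^{1/2}\Big\|_{L^p}.$$

### 4.3 Uniform Convergence of Frequencies

The following two results are needed only for Theorem 3.4.

**Theorem 4.3** (Vapnik and Chervonenkis [18]). *Suppose that a family of events in a finite probability space induces at most $\Pi$ membership patterns on any $2J$ points. Draw $J\ge2/\theta^2$ independent points. With probability at least $1-4\Pi e^{-J\theta^2/8}$, the empirical frequency of every event in the family is within $\theta$ of its probability.*

**Theorem 4.4** (Warren [20]; see also [12]). *A list of $k\ge m$ real polynomials of degree at most $d$ in $m$ variables takes at most $(8edk/m)^m$ sign patterns in $\{-,0,+\}^k$.*

## 5 Expansion of the Least Squares Solution

### 5.1 The Expansion

Keep the notation (4.1). Let $Y$ be a complex random variable with
$$\mathbb EXY=0,\qquad |Y|\le K,\qquad \mathbb E|Y|^2\le1.$$
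Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, and put
$$g=\frac1m\sum_{i=1}^mX_iY_i,\qquad B=\frac1m\big\|\mathbb E\big[\|X\|_2^2XY\big]\big\|_2,\qquad \Lambda=\ln(s/q).$$

**Theorem 5.1.** *There is a universal $c_0>0$ such that the following holds. Suppose that $q\le c_0$, $D\ge2\Lambda^2$ and $\delta:=\sqrt{qD}\le c_0$. For every fixed unit vector $v$, with probability at least $1-e^{-D/2}$, the matrix $\mathrm{Id}+H$ is invertible and*
$$\Big|v^*(\mathrm{Id}+H)^{-1}g-\sum_{k=1}^3(-1)^kv^*\mathbb E[H^kg]\Big|\le CK\sqrt{\frac Dm}+C\delta(B+q^2).$$

We expand the inverse in a Neumann series. As in [5], later terms are estimated in lower moments. Their fluctuations are controlled by a recursion, which replaces the counting of additive relations used there.

Take $c_0\le e^{-4}$, so that $\Lambda\ge4$ and $q\le\delta^2$. Set
$$k_0=\lfloor\Lambda\rfloor+3,\qquad p_k=\frac D{k+1},\qquad \mu_k=\|\mathbb E[H^kg]\|_2.$$
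Then $k_0+1\le2\Lambda$. Hence $4k_0\le D$, and $p_k\ge\Lambda$ for all $k\le k_0$.

### 5.2 Estimate of the Means

**Lemma 5.2.** *We have $\mu_0=0$, $\mu_1=B\le q$, and*
$$\mu_k\le C^k\delta^{\max\{k-3,0\}}q^2\qquad(2\le k\le k_0).$$

*Proof.* Isotropy and the Cauchy–Schwarz inequality give
$$\mathbb E|w^*X||Y|\le\|w\|_2\qquad\text{for every fixed }w. \tag{5.1}$$
Independence yields $\mathbb E[Hg]=m^{-1}\mathbb E[\|X\|_2^2XY]$. These facts prove the assertions for $k\le1$.

For $j\ge1$, let $\alpha_j$ be the supremum of $(\mathbb E\|H_1^jw\|_2^2)^{1/2}$ over unit vectors $w$. Since $\|H_1^jw\|_2\le\|H_1\|^{j-1}\|H_1w\|_2$, Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\alpha_j\le C^j\delta^{j-1}\sqrt q\qquad(1\le j\le k_0). \tag{5.2}$$
Furthermore,
$$\|\mathbb EH_1\|=1/m\le q,\qquad \|\mathbb EH_1^j\|\le\alpha_1\alpha_{j-1}\le C^j\delta^{j-2}q\quad(2\le j\le k_0). \tag{5.3}$$

Fix a unit vector $v$, and write $(X,Y)$ for $(X_1,Y_1)$. This pair is independent of $H_1$. By symmetry,
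$$\mathbb E[v^*H^kg]=\mathbb E\big[v^*(H_1+XX^*/m)^kXY\big].$$
Expand the power into $2^k$ words. A word containing $r$ factors $XX^*/m$ contributes
$$\mathbb E\Big[(v^*H_1^{j_0}X)\,Y\prod_{i=1}^r\frac{X^*H_1^{j_i}X}{m}\Big],\qquad j_0+\dots+j_r=k-r. \tag{5.4}$$
For $r=0$ this vanishes. For $r\ge2$, apply (5.1) conditionally on $H_1$. The modulus of (5.4) is then at most
$$q^r\,\mathbb E\|H_1\|^{k-r}\le C^k\delta^{k-2}q^2.$$

It remains to treat $r=1$. If $j_0=0$ or $j_1=0$, first take the expectation over $H_1$. By (5.1), the modulus is at most $q\|\mathbb EH_1^{k-1}\|$, and (5.3) applies. If $j_0,j_1\ge1$, the Cauchy–Schwarz inequality gives the bound
$$\frac1m\big(\mathbb E|v^*H_1^{j_0}X|^2\big)^{1/2}\big(\mathbb E|X^*H_1^{j_1}X|^2|Y|^2\big)^{1/2}\le q\,\alpha_{j_0}\alpha_{j_1}\le C^k\delta^{k-3}q^2.$$
Summing over the words completes the proof. □

### 5.3 The Crucial Recursion

Define
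$$f_k=\sup_{\|v\|_2=1}\big\|v^*(H^kg-\mathbb E[H^kg])\big\|_{L^{p_k}}.$$

**Lemma 5.3.** *If $c_0$ is small enough, then $f_0\le CK\sqrt{D/m}$ and*
$$\sum_{k=0}^{k_0}e^kf_k\le CK\sqrt{D/m}+C\delta(B+q^2).$$

*Proof.* We also need moments with one sample frozen. Let $b_k$ be the supremum of $\|v^*H^kg\|_{L^{p_k}}$ over unit vectors $v$ and over fixed values of the first pair with $\|X_1\|_2^2\le\kappa$ and $|Y_1|\le K$. This number also bounds the corresponding unconditional moment. With $h=C_1\delta$, put
$$r_0=K,\qquad r_l=\sqrt\kappa\,b_{l-1}\quad(l\ge1),\qquad T_k=\sum_{l=0}^kh^{k-l}r_l.$$

*Step 1: replacing one sample.* Let $(X_i',Y_i')$ be an independent copy of the sample. Obtain $H^{(i)}$ and $g^{(i)}$ by replacing the $i$th pair. Telescoping gives
$$H^kg-(H^{(i)})^kg^{(i)}=\frac1m\sum_{l=0}^kH^{k-l}\big(X_iR_{i,l}-X_i'R_{i,l}'\big), \tag{5.5}$$
where $R_{i,0}=Y_i$, $R_{i,0}'=Y_i'$, and for $l\ge1$,
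$$R_{i,l}=X_i^*(H^{(i)})^{l-1}g^{(i)},\qquad R_{i,l}'=X_i'^*(H^{(i)})^{l-1}g^{(i)}.$$

Let $1\le l\le k_0$ and $p=D/l=p_{l-1}$. The vector $X_i$ is independent of $(H^{(i)},g^{(i)})$. Conditionally on $X_i$, the $L^p$-norm of $R_{i,l}$ is therefore at most $\|X_i\|_2b_{l-1}$. Conditionally on $(X_i',Y_i')$, the $L^p$-norm of $R_{i,l}'$ is at most $\|X_i'\|_2b_{l-1}$, by the definition of $b_{l-1}$. Since $\mathbb E\|X\|_2^p\le s\kappa^{p/2-1}$, we obtain
$$\mathbb E\max_i|R_{i,l}|^p\le ms\kappa^{p/2-1}b_{l-1}^p=e^\Lambda r_l^p,$$
and likewise for $R_{i,l}'$. As $p\ge\Lambda$, it follows that
$$\big\|\max_i|R_{i,l}|\big\|_{L^{D/l}}\le er_l,\qquad \big\|\max_i|R_{i,l}'|\big\|_{L^{D/l}}\le er_l. \tag{5.6}$$
These bounds also hold for $l=0$, with the $L^\infty$-norm.

*Step 2: the fluctuation.* Let $H'$ be the analogue of $H$ for the primed sample. For a unit vector $v$,
$$\sum_i|v^*H^jX_i|^2\le m\|H\|^{2j}(1+\|H\|),\qquad \sum_i|v^*H^jX_i'|^2\le m\|H\|^{2j}(1+\|H'\|).$$
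Apply Theorem 4.2 to $v^*H^kg$ and insert (5.5). By the triangle inequality, $f_k$ is at most $C\sqrt{D/m}$ times
$$\sum_{l=0}^k\Big\|\,\|H\|^{k-l}(1+\|H\|)^{1/2}\max_i|R_{i,l}|\,\Big\|_{L^{p_k}}$$
plus the same sum with $1+\|H'\|$ and $R'_{i,l}$ in the last two factors. Use Hölder's inequality with exponents $D/(k-l)$, $D$ and $D/l$, whose reciprocals add up to $1/p_k$. Lemma 4.1 and (5.6) yield
$$f_k\le C\sqrt{D/m}\;T_k. \tag{5.7}$$
Since $T_0=K$, this proves the assertion about $f_0$.

*Step 3: closing the recursion.* Use (5.5) with $i=1$ and the first pair frozen. The variable $v^*(H^{(1)})^kg^{(1)}$ does not involve that pair, so its $L^{p_k}$-norm is at most $\mu_k+f_k$. The $L^{D/l}$-norms of $R_{1,l}$ and $R_{1,l}'$ are at most $r_l$. By the frozen case of Lemma 4.1(a) and Hölder's inequality,
$$b_k\le\mu_k+f_k+\frac{2\sqrt\kappa}{m}T_k.$$
Multiply by $\sqrt\kappa$ and use (5.7). Since $T_{k+1}=hT_k+r_{k+1}$, we arrive at
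$$T_{k+1}\le C\delta T_k+\sqrt\kappa\,\mu_k.$$
Consequently the finite sum $T=\sum_{k\le k_0}e^kT_k$ satisfies
$$T\le K+eC\delta T+e\sqrt\kappa\sum_{k\le k_0}e^k\mu_k.$$
For small $c_0$, Lemma 5.2 bounds the last sum by $C(B+q^2)$, and $eC\delta\le1/2$. Hence $T\le2K+C\sqrt\kappa(B+q^2)$. Inserting this into (5.7) proves the lemma. □

### 5.4 Finishing the Proof

*Proof of Theorem 5.1.* By Minkowski's inequality, the $L^D$-norm of $\|g\|_2$ is at most $\sqrt s f_0$. Markov's inequality shows that each of the bounds
$$\|H\|\le eC_1\delta,\qquad \|g\|_2\le e\sqrt s f_0,\qquad |v^*(H^kg-\mathbb E[H^kg])|\le e^{k+1}f_k\quad(0\le k\le k_0)$$
fails with probability at most $e^{-D}$. There are $k_0+3\le e^{D/2}$ of them.

Suppose that they all hold, and take $c_0$ so small that $\|H\|\le e^{-1}$. The Neumann series converges, and its terms with $k>k_0$ contribute at most $2e^{-k_0}\sqrt s f_0\le2f_0$. Lemma 5.3 controls the deviations of the other terms from their means. Finally, Lemma 5.2 gives $\sum_{k=4}^{k_0}\mu_k\le C\delta q^2$. □

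For a bounded orthonormal system, a set $S$ of size $s$ and an index $\ell\notin S$, choose
$$X=(\overline{\psi_j(t)})_{j\in S},\qquad Y=\psi_\ell(t),\qquad \kappa=K^2s.$$
Then $(\mathrm{Id}+H)^{-1}g=A_S^\dagger a_\ell$. With an independent copy $X'$ of $X$, define
$$\Gamma_1=\mathbb E\big[(\sigma^*X)\|X\|_2^2Y\big],\qquad \Gamma_2=\mathbb E\big[(\sigma^*X')(X'^*X)|X'^*X|^2Y\big].$$

**Corollary 5.4.** *Under the hypotheses of Theorem 5.1, with probability at least $1-e^{-D/2}$, the matrix $A_S$ is injective and*
$$\Big|\eta_\ell+\frac{\Gamma_1}m\Big|\le C\Big(\delta+\frac{K^4s^{5/2}}{m^2}+\delta\,\frac{K\sqrt{K^2-1}\,s^{3/2}}m\Big). \tag{5.8}$$
*Here $|\Gamma_1|\le K\sqrt{K^2-1}\,s^{3/2}$. If $K=1$, then on the same event*
$$\Big|\eta_\ell+\frac{m-1}{m^3}\Gamma_2\Big|\le C\delta\Big(1+\frac{s^{5/2}}{m^2}\Big). \tag{5.9}$$

*Proof.* The variable $\|X\|_2^2$ has mean $s$ and takes values in $[0,K^2s]$. Its variance is therefore at most $(K^2-1)s^2$. Since $\mathbb EXY=0$, Bessel's inequality gives
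$$mB\le\big\|(\|X\|_2^2-s)Y\big\|_{L^2}\le K\sqrt{K^2-1}\,s.$$
This bounds $\Gamma_1$. Theorem 5.1 with $v=\sigma/\sqrt s$ gives (5.8), because $\mu_2+\mu_3\le Cq^2$.

Now let $K=1$, and put $W=XX^*-\mathrm{Id}$ and $W'=X'X'^*-\mathrm{Id}$. Almost surely $\|X\|_2^2=s$. Hence $WX=(s-1)X$ and $\mathbb EW'^2=(s-1)\mathrm{Id}$. It follows that $B=0$ and $\mathbb E[H^2g]=m^{-2}\mathbb E[W^2XY]=0$. Grouping equal sample indices gives
$$\mathbb E[H^3g]=\frac1{m^3}\mathbb E[W^3XY]+\frac{m-1}{m^3}\,\mathbb E\big[(W'^2W+W'WW'+WW'^2)XY\big].$$
Every term except the one containing $W'WW'$ is a multiple of $\mathbb EXY=0$. On expanding $W'WW'$, the terms containing an identity factor vanish for the same reason. Thus $\sigma^*\mathbb E[H^3g]=(m-1)m^{-3}\Gamma_2$, which proves (5.9). □

## 6 Proof of the Recovery Theorem

We first claim that (3.2), with $C$ large enough, has the following consequence. For each fixed set $T$ of at most $s$ indices, each fixed sign vector $\sigma$ on $T$ and each $\ell\notin T$,
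$$\mathbb P\big(A_T\text{ is injective and }|\sigma^*A_T^\dagger a_\ell|\le1/2\big)\ge1-\frac\varepsilon{8N}. \tag{6.1}$$
The empty set is trivial. Since $M$ increases with $s$, we may assume $|T|=s$. Put $L=m/(K^2s)$ and
$$D=2\ln^2(sL)+2\ln(8N/\varepsilon).$$
Condition (3.2) gives $L\ge C(s^{1/4}+\ln(N/\varepsilon))$. In particular $\ln(sL)\le5\ln L$. Thus $q=1/L$ and $\delta^2=D/L$ are as small as we wish when $C$ is large. The same holds for $K^4s^{5/2}/m^2$ and $K\sqrt{K^2-1}\,s^{3/2}/m$. Corollary 5.4 proves (6.1).

Apply (6.1) for every $\ell\in[N]$, with $T=S\setminus\{\ell\}$ and the signs of $x$. Also apply (4.2) to $S$ and to all single columns. With probability at least $1-\varepsilon/2$, all these $N$ instances of (6.1) hold together with
$$\|G-\mathrm{Id}\|\le1/2,\qquad \max_\ell\|a_\ell\|_2^2\le2m.$$
The instances with $\ell\notin S$ prove part (a).

For part (b), fix such a matrix. For $j\in S$ and $T=S\setminus\{j\}$, block elimination gives
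$$(G^{-1}\sigma)_j=(G^{-1})_{jj}\big(\sigma_j-\operatorname{sgn}(x^T)^*A_T^\dagger a_j\big).$$
Hence $\|G^{-1}\sigma\|_\infty\le3$.

The entries of $A_S^\dagger\mathbf e$ and the numbers $m^{-1}a_\ell^*(\mathrm{Id}-P)\mathbf e$ for $\ell\notin S$ are $N$ centered Gaussian variables, each of variance at most $2\tau^2/m$. The probability that any of them exceeds $\lambda/3$ in modulus is at most
$$2N\exp\Big(-\frac{m\lambda^2}{36\tau^2}\Big)\le\frac\varepsilon2.$$
Outside this event, the quantities in Lemma 2.1(a) satisfy $\|z-x\|_\infty\le4\lambda$ and $|\omega_\ell|\le5/6$. In particular $z$ has the signs of $x$, and the lemma completes the proof of Theorem 3.1. □

## 7 Proof of the Lower Bounds

Any system can be enlarged to $N$ functions by adjoining independent Rademacher variables on a product space. This preserves orthonormality and the bound $K$, and it cannot decrease $\Delta$.

### 7.1 A Ratio Formula and the Logarithmic Term

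**Lemma 7.1.** *Let $A$ and $\sigma$ be real. Suppose that row $i$ of $A_S$ is $\alpha_i$ times row $u_i$ of $F_n$, and write $a_\ell=(\zeta_i)$. Then $A_S$ is injective exactly when all denominators below are positive, and in that case*
$$\eta_\ell=\frac1n\sum_{u=1}^n(F_n\sigma)_u\,\frac{\sum_{i:u_i=u}\alpha_i\zeta_i}{\sum_{i:u_i=u}\alpha_i^2}.$$

*Proof.* In the coordinates $F_nz$, minimizing $\|A_Sz-a_\ell\|_2$ splits into $n$ scalar problems. Their solutions are the displayed ratios. Now use $F_n^{-1}=F_n/n$ and the symmetry of $F_n$. □

**Lemma 7.2.** *For $s\ge s_0$, $N\ge2s$ and $K\ge1$, there are a real system bounded by $K$ and a real $s$-sparse $x$ such that $\mathbb P(\Delta(A,x)\ge2)\ge3/4$ whenever $m\le cK^2s\ln N$.*

*Proof.* Let $n$ be the largest power of two not exceeding $s$. Take independent variables $u$, $\chi$ and $r_{n+1},\dots,r_N$. Here $u$ is uniform on $[n]$, $\chi$ is a $\{0,1\}$-variable of mean $K^{-2}$, and the $r_\ell$ are Rademacher variables. Put
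$$\psi_j=K\chi\,(F_n)_{u,j}\quad(j\le n),\qquad \psi_\ell=K\chi r_\ell\quad(\ell>n).$$
Choose $S=[n]$ and $\sigma=\mathbf 1_{n/4}\otimes(1,1,1,-1)^T$. Then $F_n\sigma$ has four nonzero entries, each of modulus $n/2$.

Let $R$ count the samples with $\chi=1$ and $u$ at one of these four positions. Then $\mathbb ER\le8m/(K^2s)$. For small $c$, Markov's inequality gives $2^R\le\sqrt N$ with probability at least $9/10$.

Condition on all sampled values of $u$ and $\chi$, and assume that $2^R\le\sqrt N$. If $A_S$ is not injective, then $\Delta=\infty$. Otherwise Lemma 7.1 shows that $\eta_\ell=2$ with probability $2^{-R}$, independently for each of at least $N/2$ indices $\ell$. The probability that this never occurs is at most $e^{-\sqrt N/2}$. □

### 7.2 The Exponent 5/4

*Proof of Theorem 3.3(a).* Write $s=4b$, and let $\beta$ be the vector (2.1) of length $b$. Put $V^{(1)}=V^{(2)}=V^{(3)}=F_4$, and obtain $V^{(4)}$ from $F_4$ by negating its last column. Using the block construction of Diţă [10], define a matrix with rows $(a,r,u)$ and columns $(k,j,w)$ in $[4]\times[4]\times[b]$ by
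$$U_{(a,r,u),(k,j,w)}=(F_4)_{a,k}\,V^{(a)}_{r,j}\,(F_b)_{u,w}\cdot\begin{cases}1,&k=1,\\ \beta_u,&k\ne1.\end{cases}$$
Summing successively over $r$, $a$ and $u$ shows that distinct columns are orthogonal. Thus $U$ is a Hadamard matrix of order $4s$. For larger $N$, use $U\otimes F_{N/(4s)}$ and the columns paired with the constant column of the second factor. Their joint distribution under row sampling is unchanged.

Let $S$ consist of the columns with $k=1$. Choose $\sigma_{(1,j,w)}=\beta_w$ and $\ell=(2,1,1)$. Write $\xi\in\{\pm1\}^4$ for row $r$ of $V^{(a)}$, and use primes for an independent row. Then
$$\sigma^*X=\sqrt b\,\beta_u\langle\mathbf 1,\xi\rangle,\qquad Y=(F_4)_{a,2}\,\beta_u,\qquad X'^*X=b\,\mathbf 1_{\{u=u'\}}\langle\xi',\xi\rangle.$$
Consequently
$$\Gamma_2=b^{5/2}\,\mathbb E\big[(F_4)_{a,2}\langle\mathbf 1,\xi'\rangle\langle\xi',\xi\rangle^3\big].$$

If $\xi'$ is uniform among the rows of the matrix containing $\xi$, the mean of $\xi'\langle\xi',\xi\rangle^3$ is $16\xi$. If it is uniform among the rows of the other matrix, then $\langle\xi',\xi\rangle^2=4$ and the mean is $4\xi$. Averaging over $a'$ gives $13\xi$ when $a\le3$, and $7\xi$ when $a=4$. For each $a$, the mean of $\langle\mathbf 1,\xi\rangle$ is $1$. Therefore
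$$\Gamma_2=b^{5/2}\,\frac{13-13+13-7}{4}=\frac3{64}s^{5/2}.$$

Apply (5.9) with $D=2\Lambda^2$. In the stated range, $\ln s\le\Lambda\le2\ln s$. Hence $\delta$ is as small as required when $m\ge Cs\ln^2s$. With probability at least $1-e^{-\Lambda^2}\ge1-1/s$,
$$|\eta_\ell|\ge\frac{s^{5/2}}{32m^2}-1.$$
The right-hand side is at least $2$ for $m\le cs^{5/4}$. □

### 7.3 The Exponent 3/2

For $0<\gamma\le1/2$ and a Rademacher variable $a$, put
$$\rho_a=\sqrt{1+\gamma a},\qquad \vartheta_a=a\sqrt{1-\gamma a}. \tag{7.1}$$
These two functions are orthonormal and bounded by $\sqrt{1+\gamma}$, and $\rho_a\vartheta_a=a\sqrt{1-\gamma^2}$.

*Proof of Theorem 3.3(b).* Take $\gamma=1/2$ and further independent Rademacher variables $r_1,\dots,r_s$. Let $\zeta$ be the sign of their sum, with ties broken by $r_1$. Define
$$X=\rho_a(r_1,\dots,r_s)^T,\qquad Y=\vartheta_a\zeta,\qquad \sigma=\mathbf 1.$$
The coordinates of $(X,Y)$ are centered and orthonormal. Conditionally on $a$, a linear form in them is a Rademacher sum plus a bounded variable. This gives a universal subgaussian constant, also after the system is enlarged. Moreover,
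$$\Gamma_1=s\,\mathbb E[\rho_a^3\vartheta_a]\;\mathbb E\Big|\sum_jr_j\Big|=\frac{\sqrt3}4\,s\,\mathbb E\Big|\sum_jr_j\Big|\ge cs^{3/2}.$$
Use (5.8) with $D=2\Lambda^2$. Its right-hand side is at most $C\delta+C(\delta+s/m)s^{3/2}/m$. For $Cs\ln^2s\le m\le s^{3/2}$ with $C$ large, this is at most $1+\Gamma_1/(2m)$. The assertion follows. □

A different example gives the correct dependence on $K$, including values close to $1$. Write $M_3=K\sqrt{K^2-1}\,s^{3/2}$.

**Lemma 7.3.** *There are universal $C_*,c_*>0$ with the following property. If $M_3\ge C_*K^2s^{5/4}$, then some real orthonormal system of at most $s+1$ functions bounded by $K$ and some real $s$-sparse $x$ satisfy $\mathbb P(\Delta(A,x)\ge2)\ge3/4$ for $m=\lfloor c_*M_3\rfloor$.*

*Proof.* Put $K_0^2=\min\{K^2,2\}$. Let $d\ge1$ be the least power of two with $d\ge(K_0^2-1)^{-1}$. For large $C_*$, the hypothesis implies $2d\le s$. Let $b$ be the largest power of four with $2db\le s$, and put $n=db$. Then $s/8<n\le s/2$.

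With $\beta$ of length $b$, the vector $\phi=F_n(\mathbf 1_d\otimes\beta)$ has modulus $\sqrt{nd}$ on a set $E\subset[n]$ of density $1/d$, and it vanishes elsewhere. Take $u$ uniform on $[n]$ and independent Rademacher variables $a,r_1,\dots,r_n$. Define
$$\varrho=\begin{cases}0,&u\in E\text{ and }a=1,\\ \varrho_0:=(1-\frac1{2d})^{-1/2},&\text{otherwise.}\end{cases}$$
Then $\mathbb E\varrho^2=1$ and $\varrho_0^2\le1+1/d\le K_0^2$.

The $2n$ coordinates of $X$ are $(F_n)_{u,j}$ and $\varrho r_j$ for $j\in[n]$. Put $Y=a\operatorname{sgn}(\phi_u)$ for $u\in E$, and $Y=a$ otherwise. These $2n+1$ functions are orthonormal and bounded by $K_0$. For $\sigma=(\mathbf 1_d\otimes\beta,\mathbf 1_n)$, we find
$$\Gamma_1=\mathbb E\big[a|\phi_u|\,n(1+\varrho^2)\big]=-\frac{\varrho_0^2\,n^{3/2}}{2\sqrt d}.$$

Now multiply all the functions by $(K/K_0)\chi$, where $\chi$ is an independent $\{0,1\}$-variable of mean $K_0^2/K^2$. They remain orthonormal, they are bounded by $K$, and $\Gamma_1$ is multiplied by $K^2/K_0^2$. Since $d\le2/(K_0^2-1)$, the resulting system satisfies $|\Gamma_1|\ge cM_3$.

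Choose $c_*$ so that $|\Gamma_1|/m\ge3$. Apply (5.8) to the support of size $2n$, with $D=2\Lambda^2$. Here $1/q\ge c_*C_*s^{1/4}/2$. As in Section 6, the right-hand side of (5.8) is at most $1$ when $C_*$ is large enough. The exceptional probability is at most $e^{-\Lambda^2}<1/4$. □

*Proof of Theorem 3.2.* Lemma 7.2 gives failure at a sample size of order $K^2s\ln N$.

For the second term, round $s$ down to a power of four in Theorem 3.3(a). Retain only the functions indexed by $S\cup\{\ell\}$, and then enlarge the system to $N$ functions. This gives failure at a sample size of order $s^{5/4}$, for every $K\ge1$.

If $M_3\ge C_*K^2s^{5/4}$, Lemma 7.3 gives failure at a sample size of order $M_3+K^2s^{5/4}$. If this inequality fails and $s_0$ is large, then $K^2\le2$, and $s^{5/4}$ already has that order. We choose the example with the largest sample size. □

### 7.4 Arbitrary Points and Weights

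*Proof of Theorem 3.4.* Put $n=2s^3$ and $J=s^2$. We may take $m=\lfloor\gamma s^{3/2}/5\rfloor$ and consider all designs with at most $m$ points.

*The system.* A *labeling* is a map $\pi:[n]\to[s]\times\{\pm1\}$ that takes each value equally often. Given labelings $\pi_1,\dots,\pi_J$, equip $[n]\times[J]$ with the uniform measure. For $k\in[J]$, write $\pi_k(i)=(u,a)$ and define, using (7.1),
$$\psi_{k,j}(i,b)=(F_J)_{b,k}\,\rho_a\,(F_s)_{u,j}\quad(j\in[s]),\qquad \psi_{k,0}(i,b)=(F_J)_{b,k}\,\vartheta_a\,\beta_u.$$
These $J(s+1)$ functions are orthonormal and bounded by $\sqrt{1+\gamma}\le K$. The $k$th signal is supported on $\{k\}\times[s]$ and has signs $\beta$. We examine its certificate at the index $(k,0)$.

The factors $(F_J)_{b,k}$ cancel in all inner products among the functions with a given $k$. A design therefore matters only through the set $I\subset[n]$ of its first coordinates and their total weights $w_i>0$, $i\in I$. For a labeling $\pi(i)=(u_i,a_i)$, the matrix on the support is not injective unless every $u\in[s]$ occurs on $I$. If every $u$ occurs, Lemma 7.1 and (2.1) give
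$$\eta=\sqrt{\frac{1-\gamma^2}{s}}\sum_{u=1}^s\frac{Z_u}{1+\gamma Z_u},\qquad Z_u=\frac{\sum_{i\in I:u_i=u}w_ia_i}{\sum_{i\in I:u_i=u}w_i}. \tag{7.2}$$
Let $\mathcal E(I,w)$ be the set of labelings for which every $u$ occurs on $I$ and $|\eta|<2$.

*One design.* First give the points of $I$ independent uniform labels. Condition on the $u_i$, and suppose that each $u$ occurs $n_u\ge1$ times. The variables $Z_u\in[-1,1]$ are then independent and symmetric. Two applications of the Cauchy–Schwarz inequality give
$$Q:=\sum_u\mathbb EZ_u^2\ge\sum_u\frac1{n_u}\ge\frac{s^2}m.$$
By symmetry and $\gamma\le1/2$,
$$\mathbb E\frac{Z_u}{1+\gamma Z_u}=-\mathbb E\frac{\gamma Z_u^2}{1-\gamma^2Z_u^2}\le-\gamma\,\mathbb EZ_u^2,\qquad \operatorname{Var}\frac{Z_u}{1+\gamma Z_u}\le4\,\mathbb EZ_u^2.$$
Chebyshev's inequality shows that the sum in (7.2) is at most $-\gamma Q/2$, except with probability at most $16m/(\gamma^2s^2)$. Outside this exceptional event,
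$$|\eta|\ge\frac{\gamma\sqrt{1-\gamma^2}\,s^{3/2}}{2m}\ge2.$$

Under a uniformly random labeling, the labels on $I$ are drawn without replacement from a population of size $n$. Their law is within total variation distance $m^2/n\le1/200$ of the independent law. For large $s$ we conclude that
$$\mathbb P\big(\pi\in\mathcal E(I,w)\big)\le1/20\qquad\text{for every }I,w. \tag{7.3}$$

*All designs.* Fix $I$ and a labeling in which every $u$ occurs on $I$. Squaring (7.2) and clearing its positive denominators turns $|\eta|<2$ into one polynomial inequality of degree at most $2s$ in the weights. The other labelings never belong to $\mathcal E(I,w)$.

There are at most $n^m$ choices of $I$. By Theorem 4.4, the events $\mathcal E(I,w)$ induce at most
$$n^m(32esJ/m)^m\le\exp(Cm\ln s)$$
membership patterns on any $2J$ labelings. Choose $\pi_1,\dots,\pi_J$ independently and uniformly. Since $m\ln s=o(J)$, Theorem 4.3 with $\theta=1/20$ and (7.3) show that, with positive probability, every event $\mathcal E(I,w)$ contains $\pi_k$ for at most $J/10$ indices $k$. Any such choice of labelings proves the theorem. □

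### 7.5 Notes

The summands in (7.2) are ratio estimators, whose bias is classical [8]. The bias of least squares and related estimators in growing dimension is studied in [6, 7], and the bias of inverse sample covariance matrices in [9]. The existence of a first-order bias is thus a known phenomenon. The contribution here is the sharp sample complexity that it imposes on the certificate, including the second-order regime and the lower bound for all designs.

The expansion also explains the special position of the Fourier system. If the $\psi_j$ are distinct characters of a compact abelian group, translating all sampling points by $t_0$ preserves their joint distribution. It also multiplies entry $j$ of $H^kg$ by $\overline{\psi_j(t_0)}\psi_\ell(t_0)$. Hence $\mathbb E[H^kg]=0$ for every $k$. Unimodularity alone forces this cancellation for $k\le2$, and Section 7.2 shows that it can fail at $k=3$.

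## Bibliography

[1] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Moment inequalities for functions of independent random variables, *Ann. Probab.* 33 (2005), 514–560.

[2] E.J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* 37 (2009), 2145–2177.

[3] E.J. Candès and Y. Plan, A probabilistic and RIPless theory of compressed sensing, *IEEE Trans. Inform. Theory* 57 (2011), 7235–7254.

[4] E.J. Candès and J. Romberg, Sparsity and incoherence in compressive sampling, *Inverse Problems* 23 (2007), 969–985.

[5] E.J. Candès, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, *IEEE Trans. Inform. Theory* 52 (2006), 489–509.

[6] M.D. Cattaneo, M. Jansson and X. Ma, Two-step estimation and inference with possibly many included covariates, *Rev. Econ. Stud.* 86 (2019), 1095–1122.

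[7] W. Chang, A.K. Kuchibhotla and A. Rinaldo, Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$, *preprint* (2023).

[8] W.G. Cochran, *Sampling Techniques*, 3rd ed., Wiley, 1977.

[9] M. Dereziński, Z. Liao, E. Dobriban and M.W. Mahoney, Sparse sketches with small inversion bias, in: *Proc. 34th Conference on Learning Theory*, 2021.

[10] P. Diţă, Some results on the parametrization of complex Hadamard matrices, *J. Phys. A* 37 (2004), 5355–5374.

[11] J.J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Trans. Inform. Theory* 50 (2004), 1341–1344.

[12] P.W. Goldberg and M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995), 131–148.

[13] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57 (2011), 1548–1566.

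[14] H. Rauhut, Random sampling of sparse trigonometric polynomials, *Appl. Comput. Harmon. Anal.* 22 (2007), 16–42.

[15] H. Rauhut, Compressive sensing and structured random matrices, in: *Theoretical Foundations and Numerical Methods for Sparse Recovery* (M. Fornasier, ed.), de Gruyter, 2010, pp. 1–92; version of June 12, 2011.

[16] J.A. Tropp, Recovery of short, complex linear combinations via $\ell_1$ minimization, *IEEE Trans. Inform. Theory* 51 (2005), 1568–1570.

[17] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.

[18] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971), 264–280.

[19] M.J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Inform. Theory* 55 (2009), 2183–2202.

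[20] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968), 167–178.

[21] P. Zhao and B. Yu, On model selection consistency of Lasso, *J. Mach. Learn. Res.* 7 (2006), 2541–2563.
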